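# A SHORT PROOF OF THE CHARACTERIZATION OF INFERENCE FROM ALL POSITIVE AND SOME NEGATIVE DATA

Claude

*Autonomous unpublished manuscript*

Keywords: Formal languages, computational learning, identification in the limit, telltale sets, negative data

## 1. Introduction

In Gold's model of inductive inference [4], a machine reads facts about an unknown language and must eventually settle on a correct guess. Angluin [1] showed that an indexed family of nonempty recursive languages can be inferred from positive facts exactly when finite "telltale" subsets of its members can be effectively enumerated. Motoki [9] extended this characterization to machines that also receive negative facts prescribed by an advisor. (See [5] and [7] for surveys.)

The harder half of both theorems is to extract telltale sets from a successful machine. Angluin and Motoki run an infinite procedure that tries to force changes of guess, prove that it stalls, and examine the sequence on which it stalls. The other standard route takes a locking sequence in the sense of Blum and Blum [2] (see also [6]) and finds such a sequence in the limit. Recent short proofs of telltale theorems, such as [3, Section 3], allow noneffective machines and do not give the effective enumeration.

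In this paper, we prove Motoki's theorem in full by defining the telltale set with one formula. Roughly, a string $w$ of the language belongs to the set if every input shorter than $w$ can be continued so that the machine guesses wrongly. The three required properties follow from this formula independently of one another. No locking sequence is selected or approximated, and changes of guess are never tracked. For the easier half we keep the machine of [1, 9] and shorten its verification.

## 2. Preliminaries

We recall the model of [9], first for positive facts alone and then with an advisor.

### 2.1. Inductive inference from positive data

Fix a finite nonempty alphabet $\Sigma$. We write $|w|$ for the length of a string $w$, and $\bar L$ for $\Sigma^*-L$. Throughout, $L_1,L_2,\ldots$ is an *indexed family of nonempty recursive languages*: each $L_i\subseteq\Sigma^*$ is nonempty, and the relation $w\in L_i$ is decidable given $i$ and $w$.

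A *fact* is a pair in $\Sigma^*\times\{0,1\}$. The facts true of $L_i$ form the set

$$D_i=(L_i\times\{1\})\cup(\bar L_i\times\{0\}).$$

An *inference machine* is an algorithm that from time to time reads the next fact of its input and from time to time outputs a positive integer, called a *guess*. It *converges* to $g$ on an infinite input if, from some moment on, its latest guess is always $g$. This includes the case where it makes only finitely many guesses.

A *positive presentation* of $L_i$ is an infinite sequence whose set of terms is $L_i\times\{1\}$. The family is *inferable from positive data* if a single machine, on every positive presentation of every $L_i$, converges to some $g$ with $L_g=L_i$. We state Angluin's theorem for comparison only; our proof does not use it.

**Theorem 2.1** [1]. *An indexed family of nonempty recursive languages is inferable from positive data if and only if there are finite sets $T_i\subseteq L_i$, effectively enumerable given $i$, such that $T_i\subseteq L_j\subseteq L_i$ implies $L_j=L_i$ for all $i,j$.*

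### 2.2. Inductive inference from all positive and some negative data

An *advisor* assigns to each index $i$ a set $A(i)\subseteq\bar L_i$. It need not be computable, and $A(i)$ may be infinite. An *$A$-positive presentation* of $L_i$ is an infinite sequence of facts from $D_i$ that includes every member of $L_i\times\{1\}$ and of $A(i)\times\{0\}$. The family is *inferable from positive data and $A$* if a single machine, for every $i$ and on every $A$-positive presentation of $L_i$, converges to some $g$ with $L_g=L_i$.

Given a machine $M$ and a sequence $\tau$ of $n$ facts, let $G(\tau)$ be the latest guess that $M$ makes in its first $n$ steps on $\tau$, or $1$ if there is none. Since $n$ steps read at most $n$ facts, $G$ is total and computable. If $M$ converges to $g$ on an infinite input, then $G(\tau)=g$ for all sufficiently long initial segments $\tau$ of that input.

## 3. A formula for telltale sets

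We now prove the main theorem of [9].

**Theorem 3.1** [9]. *Let $L_1,L_2,\ldots$ be an indexed family of nonempty recursive languages and let $A$ be any advisor. The family is inferable from positive data and $A$ if and only if there are finite sets $T_i\subseteq L_i$, effectively enumerable given $i$, such that for all $i,j$,*

$$T_i\subseteq L_j\subseteq L_i\ \text{ and }\ A(j)\subseteq\bar L_i\quad\text{imply}\quad L_j=L_i. \tag{1}$$

**Proof.** ($\Leftarrow$) After reading $n$ facts, output the least $g\le n$, if there is one, that passes the following test: all facts read lie in $D_g$, and $(s,1)$ has been read for each $s$ enumerated into $T_g$ within $n$ steps.

Let the input be an $A$-positive presentation of $L_j$, and fix $g$. Since $T_g$ is finite, the outcome of the test for $g$ is eventually constant: $g$ passes in the limit exactly when the whole input lies in $D_g$ and $T_g\subseteq L_j$. The index $j$ passes in the limit, so the machine converges to the least $g$ that does. For this $g$ we have $T_g\subseteq L_j\subseteq L_g$ and $A(j)\subseteq\bar L_g$. Hence $L_g=L_j$ by (1).

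($\Rightarrow$) Let $M$ infer the family from positive data and $A$, let $G$ be as in Section 2.2, and fix $i$. A *sample* is a finite sequence of facts from $D_i$. Its *size* is the sum of $|s|+1$ over its terms $(s,d)$. Call a sample *unsafe* if it is an initial segment of a sample $\tau$ with $L_{G(\tau)}\ne L_i$. Define

$$T_i=\{w\in L_i\mid\text{every sample of size at most }|w|\text{ is unsafe}\}. \tag{2}$$

*The set $T_i$ is effectively enumerable given $i$.* For each $w\in L_i$ we can list the finitely many samples of size at most $|w|$. That a sample is unsafe can be confirmed by searching for $\tau$ and for a string on which $L_{G(\tau)}$ and $L_i$ disagree. Run all these searches in parallel, and output $w$ when its searches have all succeeded.

*The set $T_i$ is finite.* Otherwise it contains arbitrarily long strings, so every sample is unsafe. Starting from the empty sample, alternately append the next fact in a list of $D_i$ and extend to a sample $\tau$ with $L_{G(\tau)}\neq L_i$. The result is an $A$-positive presentation of $L_i$ on which $G$ is wrong infinitely often, a contradiction.

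*The set $T_i$ satisfies (1).* Suppose $L_j\subsetneq L_i$ and $A(j)\subseteq\bar L_i$, and let $w$ be a shortest string in $L_i-L_j$. It suffices to show $w\in T_i$, for then $T_i\not\subseteq L_j$. Let $\sigma$ be a sample of size at most $|w|$. Its strings are shorter than $w$, so its facts lie in the set

$$E=(L_j\times\{1\})\cup(\bar L_i\times\{0\})=D_i\cap D_j.$$

Continue $\sigma$ with an infinite list of $E$, allowing repetitions. Since $A(j)\subseteq\bar L_i$, this gives an $A$-positive presentation of $L_j$. A sufficiently long initial segment $\tau$ of it is a sample that extends $\sigma$ and has $L_{G(\tau)}=L_j\ne L_i$. Thus $\sigma$ is unsafe, and $w\in T_i$. □

[Note that the proof in [9] obtains convergence in the first half from the claim that the guesses never decrease once $T_j$ has been read. That claim can fail. Take $L_i=\{a,b\}$ for all $i$, $T_1=\{b\}$, $T_i=\{a\}$ for $i\ge2$, and $j=2$. If $a$ is presented for a long time before $b$, the guess drops from $2$ to $1$. The argument above needs no monotonicity.]

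The following example shows how condition (1) determines the amount of advice a family needs.

**Example 3.2.** Let $\Sigma=\{a\}$, $L_1=\Sigma^*$, and $L_j=\Sigma^*-\{a^j\}$ for $j\ge2$. Given an advisor $A$, put $J=\{j\ge2\mid A(j)=\emptyset\}$. For $i\ge2$, no member of the family is a proper subset of $L_i$, so $T_i=\emptyset$ satisfies (1). For $i=1$, condition (1) says precisely that $a^j\in T_1$ for every $j\in J$. By Theorem 3.1, the family is therefore inferable from positive data and $A$ if and only if $J$ is finite.

We close by comparing the proof with its predecessors. Its ingredients are classical. The alternation that proves finiteness is the diagonal argument of [2, 4], and a similar chain of wrong outputs is used for language generation in [8]. Running a machine against a clock, and confirming by search that two recursive languages differ, are standard devices. A sample that is not unsafe is a locking sequence for correctness of the guess, so (2) is related to the familiar idea of taking the least locking sequence.

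What we have not found in the literature is the use of formula (2) with the shortest missing string, which makes it unnecessary to locate such a sequence. The earlier effective proofs of necessity have four steps:

1. Maintain a changing candidate sequence by an infinite procedure.
2. Prove, by a diagonal argument, that the candidate settles and freezes the machine's guess.
3. Continue it to a presentation of $L_i$, to show that the frozen guess is correct.
4. Continue it to a presentation of $L_j$, to obtain the telltale property.

Here the first step is replaced by (2), and the third disappears. The diagonal argument only has to rule out that every sample is unsafe, and it need not be effective. The telltale property is then checked without reference to finiteness or to any limit object.

Finally, the second half of the proof uses only that the machine's guesses are eventually correct, so it also covers machines that keep switching among correct indices. If $D_i$ is replaced by $L_i\times\{1\}$ and the advisor and all negative facts are omitted, the same argument proves Theorem 2.1.
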